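# Trusting the Mean Model: The Relative Bias of Back-Propagated Risk in Safe Bayesian Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A cautious learner with Dirichlet beliefs can estimate its $m$-step risk by back-propagation in the mean model. Acceptable risks are small, so the error that matters is relative. We ask by what factor this estimate can differ from the expected risk under the belief. If each state-action pair has total pseudo-count at least $\alpha\ge m\log m$, the relative bias is $O(m\log m/\alpha)$. The constant does not depend on the number of states, the smallest transition probability, or the rarity of failure. The bound holds for every policy whose mean-model risk grows with the horizon, including the expected safest policy, and its order is exact for this class. For stationary policies the worst understatement is the factor $e^{m/\alpha}$, asymptotically. For arbitrary policies it is unbounded already at $m=4$. As a consequence, learning during the look-ahead can improve on the frozen safest policy only by a factor $1+O(m\log m/\alpha)$.

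## 1 Introduction

An agent that explores safely must judge risks with a model that it is still learning. The Risk-aware Cautious RL (RCRL) architecture of Mitta et al. (2023) keeps a Dirichlet belief about each state-action pair. It back-propagates an $m$-step risk $\bar\varrho^m$ through the mean transition probabilities, along the policy that looks safest. This number stands in for the expectation of the believed risk $\varrho^m$. Late in training, it alone is compared with the safety threshold.

The substitution is exact if no state-action pair can be used twice. Otherwise the risk contains powers of transition probabilities, and the mean of a power of a small probability can exceed the power of its mean by any factor. Can an action with estimated risk $10^{-9}$ then have expected risk $10^{-3}$? We show that this cannot happen once the row totals are of order $m\log m$. The reason lies in a feature of the RCRL look-ahead: a state never looks safer when more steps remain.

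**Related Work** Mitta et al. (2023) justify the substitution by a first-order expansion and a limit theorem for a fixed MDP. Mannor et al. (2007) give second-order approximations of the bias of value estimates. The uncertainty Bellman equation of O'Donoghue et al. (2018) assumes acyclicity, under which the bias studied here vanishes. Kolter and Ng (2009) and Araya-López et al. (2012) bound Bayesian values by optimistic versions of the mean model. Their corrections are additive, and do not shrink with the risk. Recent shields for unknown MDPs replace the mean model by a set of models (Galesloot et al. 2026; Hamel-De le Court et al. 2026).

The closest work concerns random walks in Dirichlet environments (see Sabot and Tournier 2016). Enriquez and Sabot (2006, Proposition 2) show that the transition probabilities of Kalikow's auxiliary walk lie within one count of the mean model. This gives multiplicative comparisons for time-homogeneous chains with geometric killing. Our Theorem 3.4(a) is a fixed-horizon version of their upper bound. Their argument uses the renewal structure of returns to a state, which is lost when the action depends on the time left, as it does in the RCRL look-ahead. Our proof for that case uses a potential in the style of the barrier method of Batson et al. (2012), with a randomly sized shift as in Srivastava and Vershynin (2013).

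**Contributions** We prove a two-sided relative bound on the bias. To our knowledge it is the first for a time-varying look-ahead that is uniform in the model and in the size of the risk. We extend it to agents that learn while acting, and give matching examples. For $m\ge6$ and $\alpha\ge m\log m$, the worst-case value of $\mathbb E\varrho^m/\bar\varrho^m-1$ is as follows.

| Look-ahead policy | Worst case |
|---|---|
| Stationary | $\Theta(m/\alpha)$ |
| Expected safest | $\Omega(m/\alpha)$ and $O(m\log m/\alpha)$ |
| Monotone (Definition 2.2) | $\Theta(m\log m/\alpha)$ |
| Arbitrary | unbounded |

We do not determine whether the logarithm is needed for the expected safest policy itself.

## 2 Background

### 2.1 Problem Setup

Let $S$ be a finite state space, with finitely many actions at each state. The unsafe states form a set $\mathcal U$ and are absorbing. We take the horizon $m$ to lie within the agent's observation boundary, so that all relevant unsafe states are known. A *row* is a state-action pair $r=(x,a)$, and $p_r$ is its transition vector. We write $p_r\cdot f=\sum_y p_{ry}f(y)$. A *sink* is a safe absorbing state.

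**Definition 2.1.** A policy $\pi$ plays $\pi_n(x)$ at state $x$ when $n$ steps remain. Its risk under the transition probabilities $\mathbf p$ is given by
$$g^0_\pi=\mathbf 1_{\mathcal U},\qquad g^n_\pi(x)[\mathbf p]=p_{(x,\pi_n(x))}\cdot g_\pi^{n-1}[\mathbf p].$$
The policy is *stationary* if $\pi_n$ does not depend on $n$.

### 2.2 Dirichlet-Categorical Model

Under the belief, the rows are independent and $p_r\sim \mathrm{Dir}((\alpha_{ry})_y)$. A zero count marks an impossible transition. Put $\alpha_r=\sum_y\alpha_{ry}$ and $\bar p_{ry}=\alpha_{ry}/\alpha_r$. Our only assumption is
$$\alpha_r\ge\alpha\ge1\quad\text{for every row } r.$$
Individual counts may be arbitrarily small. A deterministic row can be given any total.

The *believed risk* is the random variable $\varrho^n_\pi(x)=g^n_\pi(x)[\mathbf p]$. The *plug-in risk* is $\bar\varrho^n_\pi(x)=g^n_\pi(x)[\bar{\mathbf p}]$.

An *agent* chooses actions from the observed history, possibly at random. We write $\mathbb P$ and $\mathbb E$ for the joint law of $\mathbf p$ and the trajectory $X_0,X_1,\dots$, with $X_0=s$. Given the history and the action, the next state is drawn in proportion to the current counts of the row used. The count of the outcome then increases by one. For an agent that follows $\pi$, we have $\mathbb P(X_m\in\mathcal U)=\mathbb E\varrho^m_\pi(s)$.

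**Definition 2.2.** A policy is *monotone* if $\bar\varrho_\pi^{\,n-1}(x)\le\bar\varrho_\pi^{\,n}(x)$ for all $x$ and all $1\le n\le m$.

Stationary policies are monotone. The *expected safest policy* picks any minimiser in
$$\bar\varrho^n(x)=\min_a\bar\varrho^n(x,a),\qquad \bar\varrho^n(x,a)=\bar p_{(x,a)}\cdot\bar\varrho^{n-1},\qquad \bar\varrho^0=\mathbf 1_{\mathcal U}.$$
It is monotone, because $\bar\varrho^0\le\bar\varrho^1$ and the recursion preserves order. Forcing the first action to be $a$ can only increase the last term of the sequence. Hence the pair $\varrho^m(s,a),\bar\varrho^m(s,a)$ used by RCRL comes from a monotone policy.

## 3 Relative Accuracy of the Back-Propagated Risk

Section 3.1 states the main bound. Section 3.2 extends it to learning agents. Section 3.3 removes the logarithm in time-invariant settings and explains the method. Section 3.4 treats short horizons. Logarithms are natural, and for $m\ge2$ we put
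$$\kappa_m=\Big(1+\frac{500\log m}{\alpha}\Big)^m .$$

### 3.1 The Bias of a Monotone Look-Ahead

**Theorem 3.1.** *For every monotone policy $\pi$, every state $s$ and every $m\ge2$,*
$$\big|\mathbb E\varrho^m_\pi(s)-\bar\varrho^m_\pi(s)\big|\le(\kappa_m-1)\,\bar\varrho^m_\pi(s).$$
*In particular, this holds for the RCRL risks $\varrho^m(s,a)$ and $\bar\varrho^m(s,a)$.*

**Remark 3.1.** By Markov's inequality, $\mathbb P\big(\varrho^m(s,a)\le\kappa_m\bar\varrho^m(s,a)/(1-C)\big)\ge C$ for each confidence level $0<C<1$. Like all our guarantees, this is a statement under the belief. The constant $500$ has not been optimised.

### 3.2 Agents that Learn while Acting

**Definition 3.1.** A *certificate* is a sequence of functions $0\le v_0\le\dots\le v_m$ on $S$. With $n$ steps left, the row $r=(x,a)$ is *admissible* if $\bar p_r\cdot v_{n-1}\le v_n(x)$, and *tight* if equality holds.

Both properties refer to the initial mean model and are never recomputed.

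**Theorem 3.2.** *Let $v$ be a certificate and let $m\ge2$.*

*(a) An agent that uses only admissible rows satisfies $\mathbb E v_0(X_m)\le\kappa_m v_m(s)$.*

*(b) An agent that uses only tight rows also satisfies $\mathbb E v_0(X_m)\ge(2-\kappa_m)v_m(s)$.*

The proof is in Appendix A. Theorem 3.1 is the case $v_n=\bar\varrho_\pi^n$.

When $v_0\ge\mathbf 1_{\mathcal U}$, part (a) bounds the failure probability of any learner restricted to admissible actions. Part (b) measures what is lost by fixing the look-ahead policy in advance (see Appendix B).

**Corollary 3.3.** *Every agent satisfies $\mathbb P(X_m\in\mathcal U)\ge(2-\kappa_{2m})\,\bar\varrho^m(s)$.*

Thus, when $m\log m/\alpha$ is small, three quantities agree up to a factor $1+O(m\log m/\alpha)$. They are the plug-in risk $\bar\varrho^m(s)$, the expected risk of the frozen safest policy, and the least risk attainable by any learning agent.

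### 3.3 Time-Invariant Policies and Certificates

**Theorem 3.4.** *(a) If $\pi$ is stationary and $\alpha>1$, then $\mathbb E\varrho^m_\pi(s)\le(1-1/\alpha)^{-m}\bar\varrho^m_\pi(s)$.*

*(b) If $v_n=v$ for all $n$, an agent that uses only admissible rows satisfies $\mathbb Ev(X_m)\le(1+1/\alpha)^m v(s)$.*

Part (a) is proved in Appendix B. We prove (b) here, since it contains the main idea: the certificate is repaired after every observation.

**Proof of (b).** Let $\beta_{ry}$ denote the current counts. We maintain a function $u\ge v$ such that
$$\sum_y\beta_{ry}\,[u(y)-u(x)]\le0\quad\text{for every admissible } r=(x,a).\tag{1}$$
Initially $u=v$. Suppose the agent uses $r=(x,a)$, with current total $A$ and current mean $q$. Put $c=u(x)$ and $d=q\cdot(u-c)^+$. By (1), $d\le q\cdot(c-u)^+$. On observing the outcome $Y$, replace $u$ by
$$u+\lambda\min(u,c),\qquad\lambda=\frac{(u(Y)-c)^+}{Ad},$$
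with $\lambda=0$ if $d=0$.

The new function is an increasing concave function of $u$. By Jensen's inequality, (1) survives for the old counts. In row $r$, the left side of (1) falls by $\lambda A\,q\cdot(c-u)^+\ge(u(Y)-c)^+$, which pays for the new count.

Finally, $u$ rises by at most $\lambda c$, and $\lambda$ has conditional mean at most $1/A$. So the expected value of $u$ at the agent's position grows by a factor of at most $1+1/\alpha$ per step. ∎

For a time-varying certificate, one observation must be paid for at all remaining horizons at once. Appendix A does this by tolerating small violations of (1), and by using monotonicity to control large ones.

### 3.4 Short Horizons

**Proposition 3.5.** *If $m\le3$ and $\pi$ is monotone, then $\mathbb E\varrho^m_\pi(s)\le\bar\varrho^m_\pi(s)$.*

The proof is in Appendix B. The experiments of Mitta et al. (2023) use $m=2$ and $m=3$, so their plug-in risks are conservative. The first case study shows that this property ends at $m=4$.

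## 4 Case Studies

The examples below are analytic. All row totals equal $\alpha$.

**Ladder -** There is one action. The states are a sink $x_{-1}$, the start $x_0$, and $x_1,\dots,x_K$, of which $x_K$ is unsafe. For $0\le k<K$, state $x_k$ has count $\alpha\epsilon$ on $x_{k+1}$ and count $\alpha(1-\epsilon)$ on $x_{k-1}$. For $K\le m$, we have $\bar\varrho^m\sim\epsilon^K$ as $\epsilon\to0$.

For $B\subseteq\{1,\dots,K-1\}$, consider the path that climbs, except for one step down on first reaching each $x_k$ with $k\in B$. Its length is $K+2|B|$. The draws from row $k$ are "down" if $k\in B$, then "up", then "up" again if $k+1\in B$. As $\epsilon\to0$, their probability is at least
$$(1-o(1))\,\epsilon\Big(\frac{\alpha}{\alpha+1}\Big)^{\mathbf 1\{k\in B\}}\Big(\frac1{\alpha+2}\Big)^{\mathbf 1\{k+1\in B\}}.$$
Taking $K=m-2b_0\ge1$ and summing over $|B|\le b_0$ gives
$$\liminf_{\epsilon\to0}\frac{\mathbb E\varrho^m}{\bar\varrho^m}\ge\sum_{b=0}^{b_0}\binom{m-2b_0-1}{b}\Big(\frac{\alpha}{(\alpha+1)(\alpha+2)}\Big)^b.$$

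With $b_0=1$, the limiting relative bias is at least $(m-3)/(6\alpha)$. If $\alpha\to\infty$ and $m/\alpha\to\tau$, the right side tends to $\sum_{b\le b_0}\tau^b/b!$. Since $b_0$ is arbitrary, Theorem 3.4(a) shows that the worst ratio over stationary policies tends to exactly $e^\tau$.

**Timed Ladder -** A time-varying policy can bring the agent back to a state just before a rare outcome, already seen there, stops being dangerous. This produces the logarithm. The construction is in Appendix C. Write $H_K=\sum_{i\le K}1/i$.

**Proposition 4.1.** *Let $6\le m\le\alpha$ and $K=\lfloor(m-2)/4\rfloor$. The supremum of $\mathbb E\varrho_\pi^m/\bar\varrho_\pi^m$ over models and monotone policies is at least $1+KH_K/(32\alpha)$.*

**Echo -** From the start $x$, the agent moves to $y$ with probability $p\sim\mathrm{Beta}(\alpha\epsilon,\alpha(1-\epsilon))$, and otherwise to a sink. At $y$, one action returns to $x$ and another leads to an unsafe state. The policy plays the first at time 1 and the second at time 3. For $m\ge4$ its risk is $p^2$, so
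$$\frac{\mathbb E\varrho^m_\pi}{\bar\varrho^m_\pi}=\frac{\alpha+1/\epsilon}{\alpha+1}.$$
This is unbounded for every $\alpha$. Monotonicity therefore cannot be dropped.

**Corridor -** The previous examples use tiny counts and tiny risks. Neither is needed for the plug-in risk to fail.

**Proposition 4.2.** *For each $\delta>0$ there is a $\tau$ with the following property. For all integers $\alpha\ge13$ and $m\ge\tau\alpha$, some one-action model with integer counts has $\bar\varrho^m\le\delta$ and $\mathbb E\varrho^m\ge1-\delta$.*

The proof is in Appendix C.

**Discussion -** Because the Ladder and the Corridor have one action, they apply to the expected safest policy. Totals much larger than $m\log m$ make its plug-in risk accurate at every scale. Totals much smaller than $m$ allow an almost certain failure to be reported as almost impossible. The policy in the Timed Ladder is monotone but not safest, which is why one logarithmic factor remains open.

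## 5 Conclusions

We have bounded the relative bias of the risk that RCRL back-propagates. The number of pseudo-counts needed per row depends only on the look-ahead horizon. It is of order $m\log m$ for monotone policies, and order $m$ suffices to prevent large understatement for stationary ones. We expect the optimality of the safest policy to remove the logarithm, but we have not proved this.

# Appendix

## A Relative Bounds for Monotone Certificates

**Proof of Theorem 3.2.** Adding a constant to every $v_n$ preserves admissibility and tightness. We may therefore assume $v_0>0$, and let the constant tend to zero at the end. Let $I_r$ be the fixed set of $n\in\{1,\dots,m\}$ at which row $r$ is admissible.

A *configuration with $h$ steps left* consists of counts $\beta_{ry}\ge\alpha_{ry}$, functions $0<u_0\le\dots\le u_h$, and numbers $k_n(r)\ge0$ for $1\le n\le h$. The numbers $k_n(r)$ serve only to prove (b). The *excess* of $r=(x,a)$ at horizon $n$ is
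$$\xi_n(r)=\frac1{u_n(x)}\Big(k_n(r)+\sum_y\beta_{ry}\,[u_{n-1}(y)-u_n(x)]\Big)^+ .$$
The configuration is *balanced* if
$$\sum_{n\in I_r,\ n\le h}\exp\xi_n(r)\le m^2\quad\text{for every row }r.\tag{2}$$
Each excess in (2) is then at most $2\log m$. The initial configuration has the prior counts, $u=v$ and $k=0$. It is balanced, since all the excesses in (2) vanish.

*The update.* Suppose that the configuration is balanced, and that the agent uses $r=(x,a)$ with $h\in I_r$. Put
$$A=\sum_y\beta_{ry},\qquad q=\beta_{r\cdot}/A,\qquad c_n=u_n(x),\qquad J=I_r\cap[1,h],\qquad \xi_n=\xi_n(r).$$
Let $\hat c_n$ be the least number of the form $2^{-j}c_h$, with $j\ge0$ an integer, that is at least $c_n$. Thus $c_n\le\hat c_n<2c_n$. For $n\in J$ define
$$R_n=\frac{u_{n-1}}{c_n},\qquad d_n=q\cdot|R_n-1|,\qquad\mu_n=d_n+\frac2m,$$
$$\zeta_n=\min(|R_n-1|,1),\qquad f_n=(u_{n-1}-\hat c_n)^+ .$$
Considering $R_n\le2$ and $R_n>2$ separately gives
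$$|R_n-1|\le\zeta_n+f_n/c_n.\tag{3}$$

For an outcome $Y$, put
$$b_1(Y)=\max_{n\in J}\sqrt{\frac{c_n}{c_h}}\;\frac{f_n(Y)}{c_n\mu_n},$$
$$b_2(Y)=\min\Big\{b\ge0:\ \sum_{n\in J}\exp\big((\xi_n+\zeta_n(Y)-b\mu_n)^+\big)\le m^2\Big\}.$$
The minimum exists and is at most $m/2$, by (2) and $\mu_n\ge2/m$. With $b=b_1(Y)+b_2(Y)$, define
$$\phi_n(z)=z+\frac{16b}{A}\Big(1+\frac nm\Big)\sqrt{c_h\min(z,c_n)},\qquad 0\le n\le h.$$

After observing $Y$, we do the following in order:

1. Add $1$ to $\beta_{rY}$.
2. Add $2(c_n-u_{n-1}(Y))^+$ to $k_n(r)$, for each $1\le n\le h$.
3. Replace each $u_n$ by $\phi_n\circ u_n$.
4. Discard the index $h$.

Lemma 1 below shows that the new configuration is balanced. Lemmas 2 and 3 show that $q\cdot(b_1+b_2)\le15\log m$.

*Part (a).* At time $t$, let $h=m-t$, and let $\mathcal F_t$ contain the history and the current action. Using the configuration at that time, put $U_t=u_h(X_t)$ and $D_t=k_h(r)/A$. The definition of the excess gives
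$$q\cdot u_{h-1}+D_t\le c_h(1+\xi_h/A).$$
Also $\phi_{h-1}(z)\le z+32bc_h/A$. Therefore
$$\mathbb E[U_{t+1}\mid\mathcal F_t]+D_t\le\Big(1+\frac{2\log m+480\log m}{\alpha}\Big)U_t .$$
Put $M_t=v_{m-t}(X_t)$. Since $u\ge v$ throughout and $D_t\ge0$, iteration yields
$$\mathbb EM_m+\sum_{t<m}\mathbb ED_t\le\kappa_mM_0.\tag{4}$$
This proves (a).

*Part (b).* Let $Y_1,Y_2,\dots$ be the earlier outcomes of the row used at time $t$. By tightness,
$$\mathbb E[M_{t+1}-M_t\mid\mathcal F_t]=\frac1A\sum_i\,[v_{h-1}(Y_i)-v_h(x)].\tag{5}$$
The maps $\phi_n$ have slope at least one and increase with $n$. So no update decreases any of the quantities $(u_n(x')-u_{n-1}(y))^+$. It follows that
$$k_h(r)\ge2\sum_i(v_h(x)-v_{h-1}(Y_i))^+ ,$$
and (5) is at least $-D_t/2$. Hence $\sum_t\mathbb ED_t\ge2(M_0-\mathbb EM_m)$. Substituting this in (4) proves (b). ∎

**Lemma 1.** *The updated configuration is balanced.*

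**Proof.** Each $\phi_n$ is concave, vanishes at zero and has slope at least one. Moreover $\phi_{n-1}\le\phi_n$. In particular, the new functions are positive and ordered.

First take a row $r'=(x',a')$ other than $r$. Put $c=u_n(x')$, and let $\sigma$ be a supergradient of $\phi_n$ at $c$. Then $1\le\sigma\le\phi_n(c)/c$, and
$$\phi_{n-1}(u_{n-1}(y))-\phi_n(c)\le\sigma\,[u_{n-1}(y)-c].$$
Sum against $\beta_{r'y}$ and add $k_n(r')\le\sigma k_n(r')$. The result is at most $\sigma c\,\xi_n(r')\le\phi_n(c)\,\xi_n(r')$. So no excess of $r'$ increases.

Now take row $r$ and $n\in J$. Put
$$\Lambda_n=\frac{16b}A\Big(1+\frac nm\Big)\sqrt{\frac{c_h}{c_n}},\qquad\text{so that}\qquad\phi_n(c_n)=(1+\Lambda_n)c_n.$$
We have $\frac{m+n-1}{m+n}\le1-\frac1{2m}$ and $\sqrt{\min(R,1)}\le1-\frac12(1-R)^+$. These give
$$\frac{\phi_{n-1}(u_{n-1}(y))-\phi_n(c_n)}{c_n}\le R_n(y)-1-\Lambda_n\Big(\frac{(1-R_n(y))^+}4+\frac1{2m}\Big).\tag{6}$$
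By the definition of the excess, $k_n(r)/c_n+A\,q\cdot(R_n-1)\le\xi_n$. Hence
$$A\,q\cdot(1-R_n)^+=\tfrac12\big(Ad_n-A\,q\cdot(R_n-1)\big)\ge\tfrac12(Ad_n-\xi_n).$$

Sum (6) against the old counts and add $k_n(r)/c_n$. The new count contributes at most $R_n(Y)-1$, and the increment of $k_n(r)$ contributes $2(1-R_n(Y))^+$. These two terms add up to $|R_n(Y)-1|$. The total is therefore at most
$$(1+\Lambda_n)\xi_n+|R_n(Y)-1|-\tfrac18\Lambda_nA\mu_n .$$
Since $b\ge b_1(Y)$, we have $\Lambda_nA\mu_n/16\ge f_n(Y)/c_n$. By (3), the new excess satisfies
$$\xi_n'\le\Big(\xi_n+\frac{\zeta_n(Y)-\Lambda_nA\mu_n/16}{1+\Lambda_n}\Big)^+ .$$
The fraction is nonincreasing in $\Lambda_n$, and $\Lambda_n\ge16b_2(Y)/A$. So
$$\xi_n'\le\big(\xi_n+\theta\,[\zeta_n(Y)-b_2(Y)\mu_n]\big)^+,\qquad\theta=\frac1{1+16b_2(Y)/A}\in(0,1].$$
The sum over $J$ of the exponentials of the right side is convex in $\theta$. It is at most $m^2$ at $\theta=0$ by (2), and at $\theta=1$ by the definition of $b_2$. It is therefore at most $m^2$ on $[0,1]$. ∎

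**Lemma 2.** $q\cdot b_2\le4\log m$.

**Proof.** Fix $b\ge1$. We use $\exp(z^+)\le1+\exp z$ and $e^{-2b/m}\le1-1/m$. The sum in the definition of $b_2$ is then at most
$$m+\Big(1-\frac1m\Big)\sum_{n\in J}e^{\xi_n}e^{\zeta_n(Y)-bd_n}.$$
By (2), this is at most $m^2$ unless
$$\sum_{n\in J}e^{\xi_n}\big(e^{\zeta_n(Y)-bd_n}-1\big)>0 .$$
Terms with $bd_n\ge1$ are nonpositive. For the other terms, $e^{\zeta_n-bd_n}-1\le2\zeta_n-bd_n/2$. Thus $b_2(Y)>b$ implies
$$\sum_{n:\,bd_n<1}e^{\xi_n}\zeta_n(Y)>\frac b4\sum_{n:\,bd_n<1}e^{\xi_n}d_n .$$
Since $q\cdot\zeta_n\le d_n$, Markov's inequality bounds the $q$-probability of this event by $4/b$. Recalling that $b_2\le m/2$, we obtain
$$q\cdot b_2\le\int_0^{m/2}\min(1,4/b)\,db\le4\log m.\qquad∎$$

**Lemma 3.** $q\cdot b_1\le11\log m$.

**Proof.** Fix $j$, and put $\hat c=2^{-j}c_h$. Let $n_1<\dots<n_l$ be the indices in $J$ with $\hat c_n=\hat c$. By monotonicity of $u$, the functions $f_{n_i}$ increase with $i$. Put $f_{n_0}=0$ and $\delta_i=q\cdot f_{n_i}$.

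We have $\delta_i\le c_{n_i}d_{n_i}$ and $\hat c<2c_{n_i}$. Hence $c_{n_i}\mu_{n_i}\ge\delta_i+\hat c/m$, and
$$\max_i\frac{f_{n_i}(Y)}{c_{n_i}\mu_{n_i}}\le\sum_{i=1}^l\frac{f_{n_i}(Y)-f_{n_{i-1}}(Y)}{\delta_i+\hat c/m}.$$
The $q$-mean of the right side is
$$\sum_i\frac{\delta_i-\delta_{i-1}}{\delta_i+\hat c/m}\le\log\Big(1+\frac{m\delta_l}{\hat c}\Big).$$
Balance and $A\ge1$ give $\delta_l\le q\cdot u_{n_l-1}\le\hat c\,(1+2\log m)$. Since $1+m(1+2\log m)\le m^3$, the mean is at most $3\log m$.

Finally, $\sqrt{c_n/c_h}\le2^{-j/2}$ for these indices, and $3\sum_{j\ge0}2^{-j/2}<11$. ∎

## B Learning Agents, Stationary Policies and Short Horizons

**Proof of Corollary 3.3.** We split each step in two. Add a sink, and a state $[x,a]$ for each row. The state $[x,a]$ has one action, which carries the original Dirichlet row.

At $x$, provide an action $(a,n)$ for each $a$ and each $1\le n\le m$, with total count $\alpha$. In the mean, it leads to $[x,a]$ with probability $\bar\varrho^n(x)/\bar\varrho^n(x,a)$, and to the sink otherwise. Here $0/0=1$.

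Let the agent play $(a,n)$ whenever it would have played $a$ with $n$ steps left. Each of the new rows is used at most once, so it acts as its mean. The new process is thus the original one, with an added chance of being sent to the sink.

Define a certificate of length $2m$ that vanishes at the sink, with
$$v_{2n}(x)=v_{2n+1}(x)=\bar\varrho^n(x),\qquad v_{2n-1}([x,a])=v_{2n}([x,a])=\bar\varrho^n(x,a),\qquad v_0([x,a])=0.$$
It is monotone, and every row that the agent uses is tight. The expectation of $v_0$ after $2m$ steps is at most the original failure probability. Theorem 3.2(b) gives the claim. ∎

**Proof of Theorem 3.4(a).** Index the rows used by $\pi$ by their states, and kill the chain just after it enters $\mathcal U$. For given $\mathbf p$, let $G_t(y)$ be the expected number of visits to $y$ up to time $t$. Then
$$\varrho^m_\pi(s)=\sum_{y\in\mathcal U}G_m(y),\qquad G_{t+1}(y)=\mathbf 1\{y=s\}+\sum_{x\notin\mathcal U}G_t(x)p_{xy}.\tag{7}$$

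Fix a safe state $x$ and condition on all other rows. Write $p_{xy}=\gamma_y/\Gamma$, where the $\gamma_y\sim\mathrm{Gamma}(\alpha_{xy})$ are independent and $\Gamma=\sum_y\gamma_y$. Let $W(z)$ be the generating function of the first visit time to $x$. Let $F_y(z)$ be that of the return time to $x$, given a first step to $y$. Both may be defective, and neither depends on row $x$. With $F=\sum_yp_{xy}F_y$,
$$\sum_{t\ge0}\frac{G_t(x)}\Gamma z^t=\frac{W(z)}{(1-z)\sum_y\gamma_y(1-F_y(z))}.$$
The derivative in $\gamma_y$ is
$$-\frac{W(z)}{\Gamma^2(1-F(z))^2}\cdot\frac{1-F_y(z)}{1-z}.$$
Its coefficients are nonpositive, because those of the last factor are tail probabilities. So $G_t(x)/\Gamma$ is nonincreasing in $\gamma_y$.

By Chebyshev's association inequality, and the independence of $\Gamma$ and $p_x$,
$$\mathbb E[G_t(x)p_{xy}]\le\alpha_{xy}\,\mathbb E\frac{G_t(x)}\Gamma=\frac{\alpha_{xy}}{\alpha_x-1}\,\mathbb EG_t(x)\le\frac{\bar p_{xy}}{1-1/\alpha}\,\mathbb EG_t(x).$$
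Let $\bar P$ be the killed mean kernel. Iterating (7) gives
$$\mathbb EG_m(y)\le\sum_{t\le m}(1-1/\alpha)^{-t}\bar P^t(s,y).$$
Summing over $y\in\mathcal U$ finishes the proof. ∎

**Proof of Proposition 3.5.** Take $v_n=\bar\varrho^n_\pi$. It suffices to show that (5) is nonpositive at each time. It vanishes if the current state $x$ is unsafe, so let $x$ be safe.

At $t=0$ the sum is empty. At $t=1$, the only possible earlier outcome is $X_1=x$, and $v_{h-1}(x)\le v_h(x)$. At $t=2$ we have $h=1$. All earlier outcomes are then safe, so $v_0(Y_i)=0$. ∎

## C Lower Bounds

**Proof of Proposition 4.1.** Let $\epsilon>0$ be small. Put $\theta_k=\epsilon^{2(K-k)}$, and put $t_i=2K+2i$ for $1\le i\le K$, so that $t_K+2\le m$. Define $\nu_1,\dots,\nu_K$ by $\sum_{j\ge i}\nu_j=1/i$. Then $\sum_jj\nu_j=H_K$.

*The model.* There is a sink and one unsafe state $x^K$. For each $0\le k<K$ there are states $x^k$, $z^k$, $y^k_j$ and $w_j^k$, with $1\le j\le K$. The start is $x^0$.

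The state $x^k$ has a single row, with mean $\epsilon\nu_j$ on $y^k_j$ and mean $1-\epsilon$ on $z^k$. The states $y^k_j,z^k,w^k_j$ have one action for each time, which the policy plays at that time. Their rows are used at most once, so they act as their means.

The state $w^k_j$ stays put, except at time $t_{\lceil j/2\rceil}-1$, when it moves to $x^k$. We shall arrange that the plug-in risks $V_t=\bar\varrho_\pi^{m-t}$ satisfy
$$V_t(z^k)=\frac{\theta_k}{1-\epsilon}\mathbf 1\{t\le t_K+1\},\qquad V_t(y^k_j)=\frac{\theta_k}\epsilon\mathbf 1\{t\le t_j+1\}.$$
These values force
$$V_t(x^k)=\theta_k\Big(\mathbf 1\{t\le t_K\}+\sum_j\nu_j\mathbf 1\{t\le t_j\}\Big).$$
This equals $2\theta_k$ for $t\le t_1$, and $\theta_k(1+1/i)$ at $t=t_i$. The risk at $w^k_j$ is a constant, at most $2\theta_k$, through the time of its move, and is zero afterwards. All these risks are nonincreasing in $t$, so the policy is monotone.

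It remains to give the actions at $y^k_j$ and $z^k$. Any unassigned probability goes to the sink. By default, such a state moves to $x^K$ with probability equal to its prescribed risk. There are three exceptions:

- At time $2k+1$, the state $z^k$ moves to $x^{k+1}$ with probability $V_{2k+1}(z^k)/V_{2k+2}(x^{k+1})$.
- At time $2k+1$, the state $y_j^k$ moves to $w^k_j$ with probability $\frac12$. It moves to $x^{k+1}$ with probability $[V_{2k+1}(y^k_j)-\frac12V_{2k+2}(w^k_j)]/V_{2k+2}(x^{k+1})$.
- At time $t_i+1$ with $i<K$, the state $z^k$ moves to $x^k$ with probability $\frac{i+1}{(i+2)(1-\epsilon)}$.

For small $\epsilon$ these are valid probabilities. Backward induction confirms the prescribed risks.

*Direct failures.* Let $P_k$ be the probability of climbing directly to $x^k$, arriving at time $2k$. No row is repeated on the way, so $P_k$ is the same under the belief and in the mean model. At each level, at most a fraction $\epsilon$ of the plug-in risk passes through the states $w^k_j$. As $\epsilon\to0$, we therefore have
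$$P_K\sim\bar\varrho^m_\pi,\qquad P_k\theta_k\sim\tfrac12\bar\varrho^m_\pi\quad(k<K).$$

*Failures after a detour.* Fix $k$ and $j$, and fix $i$ with $i_0:=\lceil j/2\rceil\le i\le j$. There are at least $j/2$ such values of $i$. Consider the following event.

1. The agent climbs directly to $x^k$, draws $y^k_j$ and enters $w^k_j$. This has probability $P_k\epsilon\nu_j/2$.
2. It returns to $x^k$ at time $t_{i_0}$ and makes $l=i-i_0$ round trips through $z^k$.
3. It draws $y^k_j$ again and moves to $x^K$.

The returns from $z^k$ have total probability at least $(i_0+1)/(i+1)\ge1/2$. The final move has probability $\theta_k/\epsilon$. As $\epsilon\to0$, the conditional probability of the $l+1$ later draws at $x^k$ tends to
$$\frac{\alpha}{(\alpha+l)(\alpha+l+1)}\ge\frac1{2\alpha},$$
where we used $l+1\le K\le\alpha/4$.

These events are disjoint from one another and from the direct failures. For each $k$, their total probability is asymptotically at least
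$$P_k\theta_k\sum_j\frac{\nu_j}2\cdot\frac j2\cdot\frac12\cdot\frac1{2\alpha}\sim\frac{H_K}{32\alpha}\,\bar\varrho^m_\pi.$$
Summing over the $K$ levels and adding $P_K$ proves the claim. ∎

**Proof of Proposition 4.2.** Take the states $-2\ell,\dots,2\ell$ and start at $0$. The left end is a sink and the right end is unsafe. Each interior state has count $3$ on its right neighbour. The count on its left neighbour is $1$ at even states and $10$ at odd states. The rest of the total $\alpha$ is on a self-loop.

Let $\sigma_i$ be the ratio of the leftward to the rightward probability at $i$. Put $\Pi_i=\prod_{-2\ell<j\le i}\sigma_j$. By the gambler's ruin formula, the probability of eventual failure is
$$\sum_{i=-2\ell}^{-1}\Pi_i\ \Big/\ \sum_{i=-2\ell}^{2\ell-1}\Pi_i.\tag{8}$$
In the mean model, $\Pi_i$ grows by the factor $10/9$ every two sites. So (8) tends to $0$ as $\ell\to\infty$.

Under the belief, the $\sigma_i$ are independent ratios of Gamma variables, whose laws do not depend on $\alpha$. With $\psi$ the digamma function,
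$$\mathbb E\log(\sigma_i\sigma_{i+1})=\psi(1)+\psi(10)-2\psi(3)=H_9-3<0 .$$
By the strong law of large numbers, as in Solomon (1975), (8) tends to $1$ in probability. Fix $\ell$ so that (8) is at most $\delta$ in the mean model, and has expectation at least $1-\delta/3$ under the belief.

The law of the sequence of non-loop moves does not depend on $\alpha$. Choose $N$ so that absorption takes more than $N$ such moves with probability at most $\delta/3$. The probability of leaving a state is Beta distributed and independent of this sequence, and its reciprocal has mean at most $\alpha/3$. So the first $N$ moves, stopped at absorption, take expected time at most $N\alpha/3$.

By Markov's inequality, they take longer than $N\alpha/\delta$ with probability at most $\delta/3$. The proposition follows with $\tau=N/\delta$. ∎
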